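# Limits of Shape Optimization in Heat Conduction with Contact Resistance: The Critical Conductivity Ratio Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat storage model of Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim. A unit square, heated from below, contains a storage material of conductivity 1 and an inclusion of area $m$ and conductivity $\kappa>1$. The two materials have equal heat capacities and are separated by a contact resistance. The cost is the squared distance to equilibrium in the storage material, integrated over a finite time interval. We prove an explicit lower bound for all inclusions of finite perimeter. For $\kappa\le2$ it is the exact infimum, and it equals the cost of a slab of height $1-m$ without any conductive material. For $\kappa>2$, suitable inclusions do strictly better than this slab. For every $\kappa>1$, the infimum is independent of the contact resistance, is approached by smooth Jordan domains, and is attained by no set of finite perimeter.

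## 1 Introduction

Thermal storage materials usually conduct heat poorly, so conductive capsules or fins are added to charge them faster. Such an insert also takes up room, absorbs heat, and is in imperfect contact with its surroundings. It is therefore natural to ask how much the best possible insert can achieve.

Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim [1] formulate this as a shape optimization problem. They compute the shape derivative of the cost and use it to position a disc numerically. They leave aside the existence of a global optimum beyond discs, and they do not estimate the optimal value.

For perfect contact, it is classical that design problems may have no solution [13] and can be relaxed by homogenization [2]. Relaxed problems for the heat equation, with energy-type costs, are studied in [12, 3, 10]. For resistive interfaces, Claret and Rozanova-Pierrat [5] obtain optimal shapes for a related transient problem. They work in compact classes of uniform domains, where the interface measure is also a design variable. None of these works determines the optimal value for the cost of [1]. Two features prevent a direct use of the Dirichlet principle here: the time horizon is finite, and the cost sees only one phase.

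In this article we find the optimal value for $\kappa\le2$, show that the threshold 2 is exact, and answer the existence question negatively for all $\kappa>1$.

The lower bound is a calibration argument. Its main ingredient is a time-dependent version of Picone's classical test function $\phi^2/v$, built from Jacobi's product formula. Our constructions use two known effects, which we prove in the form needed: roughness lowers the effective resistance of an interface [6, 7], and many weak interfaces lower the bulk conductivity [8, 9].

Section 2 contains the setting, the results and their proofs. Section 3 evaluates the bounds for the data of [1].

## 2 Mathematical setting and results

### 2.1 Statement of the problem

Let $\Omega=(0,1)^2$, with coordinates $(x,y)$, and set $\Gamma_0=(0,1)\times\{0\}$ and $\Gamma_n=\partial\Omega\setminus\Gamma_0$. Throughout,
$$\kappa>1,\qquad R,\,T,\,U_M\in(0,\infty),\qquad 0<m<1,\qquad \ell=1-m .$$
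For a smooth inclusion $\mathcal O\Subset\Omega$ with complement $\mathcal S$, let $n$ be the outward normal to $\mathcal S$. The temperature solves
$$
\begin{cases}
\partial_tu_{\mathcal S}=\Delta u_{\mathcal S}\ \text{ in }\mathcal S,\qquad \partial_tu_{\mathcal O}=\kappa\Delta u_{\mathcal O}\ \text{ in }\mathcal O,\\
\partial_nu_{\mathcal S}=\kappa\,\partial_nu_{\mathcal O}=(u_{\mathcal O}-u_{\mathcal S})/R\ \text{ on }\partial\mathcal O,\\
u=U_M\ \text{ on }\Gamma_0,\qquad \partial_nu=0\ \text{ on }\Gamma_n,\qquad u(0,\cdot)=0 .
\end{cases}\tag{1}
$$
The cost is
$$J(\mathcal O)=\int_0^T\!\!\int_{\mathcal S}|u-U_M|^2 .$$

We use two admissible classes:

- $\mathcal D_m$ consists of the smooth Jordan domains $\mathcal O\Subset\Omega$ of area $m$.
- $\mathcal U_m$ consists of all sets $\mathcal O\subset\Omega$ of finite perimeter and area $m$. These may be disconnected and may touch the walls.

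For $\mathcal O\in\mathcal U_m$, system (1) is understood as follows (see [4] for $BV$ functions). Let $\Sigma$ be the reduced boundary of $\mathcal O$ inside $\Omega$, and let $a_{\mathcal O}=\mathbf 1_{\mathcal S}+\kappa\mathbf 1_{\mathcal O}$. Set
$$\mathcal E(v)=\int_\Omega a_{\mathcal O}|\nabla v|^2+\int_\Sigma\frac{[v]^2}{R}\,d\sigma$$
if $v\in L^2\cap BV(\Omega)$ has zero trace on $\Gamma_0$ and $Dv=\nabla v\,dx\,dy+[v]\,n\,d\sigma|_\Sigma$. Otherwise set $\mathcal E(v)=+\infty$.

In terms of the resistivity measure
$$\mathsf R=a_{\mathcal O}^{-1}I\,dx\,dy+R\,n\otimes n\,d\sigma|_\Sigma ,$$
we have
$$\mathcal E(v)=\sup_{q\in C_c^\infty(\Omega\cup\Gamma_0)^2}\Big(-2\int_\Omega v\operatorname{div}q-\int_\Omega q\cdot d\mathsf R\,q\Big).\tag{2}$$
Indeed, suppose that the supremum is finite. Fields supported in $\Omega$ and the Riesz theorem give $Dv=\mathsf R\xi$ with $\int\xi\cdot d\mathsf R\,\xi<\infty$. Fields concentrated near $\Gamma_0$ then show that the trace vanishes. For such $v$, both sides of (2) equal $\int\xi\cdot d\mathsf R\,\xi$, by density.

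Thus $\mathcal E$ is closed. Truncations decrease it, so it is a Dirichlet form on $L^2(\Omega)$. Let $\mathcal L$ be its nonnegative self-adjoint operator. We put
$$v(t)=e^{-t\mathcal L}1,\qquad u=U_M(1-v).$$
For smooth $\mathcal O\Subset\Omega$, this is the solution used in [1]. The Markov property gives $0\le v\le1$ and $\partial_tv\le0$.

### 2.2 The optimal value: main results

Our reference is the storage material alone, shaped as a slab of height $\ell$, heated at the bottom and insulated at the top. For this slab, $\int v(t)^2$ equals
$$Q_\ell(t)=\frac{8\ell}{\pi^2}\sum_{k\text{ odd}}\frac1{k^2}\,e^{-k^2\pi^2t/(2\ell^2)},$$
and the cost is
$$J_0=U_M^2\int_0^TQ_\ell(t)\,dt=\frac{16\,\ell^3U_M^2}{\pi^4}\sum_{k\text{ odd}}\frac{1-e^{-k^2\pi^2T/(2\ell^2)}}{k^4}.$$

**Theorem 2.1.** *Let $\Lambda=\max(1,\kappa/2)$. For every $\mathcal O\in\mathcal U_m$ and every $t>0$,*
$$\int_{\mathcal S}|u(t)-U_M|^2\ \ge\ U_M^2\,Q_\ell(\Lambda t).$$

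**Theorem 2.2.** *Let $J_*=\inf_{\mathcal U_m}J$.*

1. *The value $J_*$ does not depend on $R\in(0,\infty)$, and $J_*=\inf_{\mathcal D_m}J$.*
2. *If $\kappa\le2$, then $J_*=J_0$. If $\kappa>2$, then $J_*<J_0$.*
3. *Every $\mathcal O\in\mathcal U_m$ satisfies $J(\mathcal O)>J_*$.*

For $\kappa\le2$, the best use of the conductive material is thus to move it to the top and insulate it. For any $\kappa>1$, every inclusion in $\mathcal U_m$ is beaten by a smooth Jordan domain of the same area. This remains true if the competitor is given a larger contact resistance.

**Remark 2.3.** The value 2 can be guessed as follows. Vertical fins of volume fraction $\theta$ multiply the conductivity of a layer by $1+(\kappa-1)\theta$. At a fixed amount of storage material, they multiply its thickness by $1/(1-\theta)$. The resistance of the layer decreases for some $\theta$ exactly when $\kappa>2$. Theorem 2.1 shows that no two-dimensional or transient effect lowers this threshold. ∎

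From now on we take $U_M=1$.

### 2.3 Proof of Theorem 2.1

Rescaling time by $\Lambda$, we may assume that the conductivity $a$ satisfies $a\le1$ in $\mathcal S$ and $a\le2$ in $\mathcal O$. After a parabolic rescaling, $\Omega=(0,D)^2$ with $D=\pi/(2\ell)$, and $|\mathcal S|=D\pi/2$. The reference slab now has height $\pi/2$, and its solution is
$$V(t,z)=\frac4\pi\sum_{k\text{ odd}}\frac1k\,e^{-k^2t}\sin kz .$$
We fix $s>0$ and must prove
$$\int_{\mathcal S}v(s)^2\ge D\int_0^{\pi/2}V(s,z)^2\,dz.\tag{3}$$

**Step 1: The slab solution as a function of $\sin z$.**

Jacobi's product formula [15, §21.3] states that, for $0<q<1$,
$$\sum_{k\ge0}q^{(k+1/2)^2}\cos(2k+1)z=q^{1/4}\cos z\prod_{k\ge1}(1-q^{2k})(1+2q^{2k}\cos2z+q^{4k}).$$
Applied to $V_z$ with $q=e^{-4t}$, it gives $V(t,z)=W(t,\sin z)$, where
$$W(t,X)=C(t)\int_0^X\prod_{k\ge1}\Big(1-\frac{\xi^2}{\cosh^2 4kt}\Big)d\xi,\qquad C(t)>0 .$$
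The heat equation becomes
$$W_t=(1-X^2)W_{XX}-XW_X ,\tag{4}$$
and this holds for all real $X$ by analyticity.

Let $b(t)=\cosh4t$. For $0\le X<b(t)$ we have $W_X>0$ and
$$-\frac{XW_{XX}}{W_X}=\sum_{k\ge1}\frac{2X^2}{\cosh^24kt-X^2}.\tag{5}$$
This quantity is nonnegative, nondecreasing in $X$ and nonincreasing in $t$.

At $X=b(t)$ we have $W_X=0$ and $W_{XX}<0$. By (4), $W(t,b(t))$ is therefore strictly increasing in $t$. It exceeds $V(t,\pi/2)$, which tends to 1 as $t\to0$. Hence $W(t,b(t))>1$. For each level $c\in(0,1]$, the equation
$$W(t,X)=c$$
thus has a unique solution $X=X(t,c)\in(0,b(t))$, which is smooth in $(t,c)$.

**Step 2: The test function.**

For $0\le t\le s$ and $Z\ge0$, put
$$G(t,Z)=2W\big(2s-t,\ \min\{Z,b(2s-t)\}\big).$$
This function is bounded and $C^1$. It is nondecreasing and concave in $Z$, and $G(t,0)=0$. Its derivative $G_Z$ is uniformly Lipschitz in $Z$ and vanishes for $Z\ge b(2s)$.

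Let $\phi=\sin\min(y,\pi/2)$, $X=X(t,c)$ and $Z=\phi^2/X$. For $0<t\le s$, define
$$K(t,y,c)=G(t,Z),\qquad M(t,y,c)=(1-\phi^2)\,G_Z(t,Z)\,W_X(t,X).$$
We have $K_c=-ZG_Z/(XW_X)$ and $K_y=2\phi\phi'G_Z/X$. Consequently,
$$K\ge0,\qquad K(t,0,c)=0,\qquad K_c\le0,\qquad K_y^2=4|K_c|M.\tag{6}$$
Moreover $0\le M\le CV_z(t,0)\le C't^{-1/2}$, so $M$ is integrable in time.

Until the end of Step 4, we fix $y>0$ and omit it from the notation. Let $h(t)=W(t,\phi)$, which decreases from $h(0+)=1$. The condition $c\le h(t)$ is equivalent to $X\le\phi\le Z$. We claim that, almost everywhere,
$$(h-c)(M_c-K_t)\ge0,\tag{7}$$
$$M_c\ge\frac XZ\,K_t\quad\text{if }c\le h,\tag{8}$$
$$M_c\le0\quad\text{if }c\ge h.\tag{9}$$

Suppose first that $Z<b(2s-t)$. Set $\alpha=-W_{XX}/W_X\ge0$ and $\beta=-G_{ZZ}/G_Z\ge0$. We use (4), its time reversal for $G$, and the identities $X_t=-W_t/W_X$ and $\phi^2=XZ$. They give
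$$K_t=G_Z\Big((1-Z^2)\beta-\frac ZX(1-X^2)\alpha\Big),\qquad M_c=(1-XZ)\,G_Z\Big(\frac ZX\beta-\alpha\Big).$$
Hence
$$M_c-K_t=\frac{Z-X}{X}\,G_Z\,(\alpha+\beta),$$
$$M_c-\frac XZK_t=(Z-X)\,G_Z\Big(X\alpha+\Big(\frac{1-XZ}{X}+\frac1Z\Big)\beta\Big).$$
Since $XZ\le1$, this proves (7) and (8). If $c\ge h$, then $Z\le X$. As $2s-t\ge t$, the monotonicity of (5) gives $Z\beta\le X\alpha$, which is (9).

If $Z>b(2s-t)$, then $c<h$ and $M_c=0$. Also $K_t<0$, by Step 1. So the claims hold in this case too.

Call $w$ a *history* if $w:(0,s]\to(0,1]$ is nonincreasing and locally absolutely continuous, with $w(0+)=1$. For $i=1,2$, set
$$I_i(w)=\int_0^s\big(-w'K(t,w)-i\,M(t,w)\big)\,dt .$$
We also set
$$p=-\int_0^sh'K(t,h)\,dt,\qquad \mu=\int_0^sM(t,h)\,dt .$$

**Step 3: An inequality for the storage material.**

We show that every history satisfies
$$w(s)^2+I_1(w)\ge h(s)^2+p-\mu.\tag{10}$$
Let $P(t)=\int_{w(t)}^{h(t)}K(t,c)\,dc$. Since $K$ is bounded, $P(0+)=0$. Differentiating gives
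$$\big(-w'K(t,w)-M(t,w)\big)-\big(-h'K(t,h)-M(t,h)\big)=P'+\int_w^h(M_c-K_t)\,dc .$$
The last integral is nonnegative by (7). Thus $I_1(w)\ge p-\mu+P(s)$.

Finally, $K(s,c)-2c$ decreases in $c$ and vanishes at $c=h(s)$. Therefore
$$w(s)^2-h(s)^2+P(s)=\int_{w(s)}^{h(s)}\big(K(s,c)-2c\big)\,dc\ge0,$$
and (10) follows.

**Step 4: An inequality for the conductive material.**

We show that every history satisfies
$$I_2(w)\ge-2\mu.\tag{11}$$
By (9),
$$\int_0^sM(t,w)\,dt-\mu\le\iint_{\{w(t)<c<h(t)\}}(-M_c)\,dc\,dt.\tag{12}$$
The function $M_c\le Z^2|G_{ZZ}|/\phi^2$ is bounded above, so we may integrate in $t$ first.

Fix $c\in(w(s),1)$. If nonempty, the set $\{t\le s: w(t)<c<h(t)\}$ is an interval. Its left endpoint is $t_1(c)=\sup\{t:w(t)\ge c\}$. Let $t_2$ be its right endpoint, and put $k=G(t_2,\phi)>0$.

On $[t_1,t_2]$ we have $Z\ge\phi$. Also $G(t,\phi)=2h(2s-t)\le k$ there. Monotonicity and concavity of $G$ in $Z$ give
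$$K(t_2,c)\ge k,\qquad K(t,c)\le\frac Z\phi\,G(t,\phi)\le\frac Z\phi\,k .$$
Since $X/Z=\phi^2/Z^2$, the number $\min(1,k^2/K^2)$ lies in $[X/Z,1]$. A convex combination of (7) and (8) now yields
$$M_c\ge\partial_tF(K),\qquad\text{where}\quad F(r)=\int_k^r\min(1,k^2/\tau^2)\,d\tau .$$
For $r\le k$ we have $F(r)\le0$. For $r\ge k$ we have $0\le F(r)=k-k^2/r\le r/4$. Thus, for almost every $c$,
$$\int_{t_1}^{t_2}(-M_c)\,dt\le F(K(t_1,c))-F(K(t_2,c))\le\tfrac14K(t_1,c).$$
We insert this in (12) and substitute $c=w(t)$:
$$\int_0^sM(t,w)\,dt\le\mu+\frac14\int_0^s(-w')K(t,w)\,dt .$$
Since $-w'K\ge0$, this implies (11).

**Step 5: Integration over the square.**

Let $w=\varepsilon+(1-\varepsilon)v$ with $0<\varepsilon<1$. At almost every point of $\Omega$, this is a history. By (6) and the chain rule, $K(t,y,w(t))$ lies in the domain of $\mathcal E$. Testing the equation with it gives
$$-\int_\Omega w_tK=\int_\Omega a\big(K_c|\nabla w|^2+K_y\,\partial_yw\big)+\int_\Sigma\frac{[w][K]}R\,d\sigma\le\int_\Omega aM .$$
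Here the interface term is nonpositive because $K_c\le0$. The bulk term is bounded by completing the square, using (6). Integrating in time, and using the bounds on $a$, we get
$$\int_{\mathcal S}I_1(w)+\int_{\mathcal O}I_2(w)\le0.$$
We combine this with (10) and (11) and let $\varepsilon\to0$:
$$\int_{\mathcal S}v(s)^2\ge\int_{\mathcal S}\big(h(s)^2+p+\mu\big)-2\int_\Omega\mu.\tag{13}$$

It remains to see that the right side does not depend on the shape. Put $g(t,y)=2V(2s-t,y)$, so that $g_t=-g_{yy}$. For $0<y\le\pi/2$,
$$p=-\int_0^sV_t\,g\,dt,\qquad \mu=\int_0^sV_y\,g_y\,dt .$$
Since $V_y(0+,y)=0$, it follows that
$$\frac{d}{dy}(p+\mu)=-\int_0^s\partial_t(V_y\,g)\,dt=-\frac d{dy}V(s,y)^2 .$$
Hence $h(s)^2+p+\mu$ is a constant $C_0$. This remains true for $y\ge\pi/2$, where $\phi=1$ and $\mu=0$.

An integration by parts in $y$ gives $\int_0^{\pi/2}p=\int_0^{\pi/2}\mu$. The right side of (13) therefore equals
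$$D\int_0^{\pi/2}(C_0-2\mu)\,dy=D\int_0^{\pi/2}V(s,y)^2\,dy .$$
This proves (3). ∎

### 2.4 Construction of inclusions

We return to the unit square. A *medium* is a pair $(\mathcal O,A)$, where $\mathcal O$ is a measurable set of area $m$, and $A$ is a bounded, symmetric, uniformly positive definite matrix field with
$$A_{22}\le a_{\mathcal O}.$$
Only the vertical conductivity is constrained. The energy of a medium is $\int A\nabla v\cdot\nabla v$, on the $H^1$ functions vanishing on $\Gamma_0$. It satisfies (2) with $\mathsf R=A^{-1}dx\,dy$. The cost is again $\int_0^T\!\int_{\mathcal S}v^2$.

Recall that closed, densely defined forms $\mathcal E_j$ converge to such a form $\mathcal E$ in the sense of Mosco if:

- **(M1)** $\liminf\mathcal E_j(v_j)\ge\mathcal E(v)$ whenever $v_j\rightharpoonup v$ in $L^2$.
- **(M2)** Each $v$ in a form-dense set has a recovery sequence, that is, $v_j\to v$ in $L^2$ with $\mathcal E_j(v_j)\to\mathcal E(v)$.

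The semigroups then converge strongly [11]. If also $\mathbf 1_{\mathcal S_j}\to\chi$ weakly-$*$, the costs tend to $\int_0^T\!\int_\Omega\chi v^2$. By (2), weak convergence of the resistivity measures on $\overline\Omega$ implies (M1).

**Lemma 2.4.** *The energy of any $\mathcal O\in\mathcal U_m$ is a Mosco limit of energies of media $(\mathcal O,A_j)$ with $A_j\le a_{\mathcal O}I$.*

*Proof.* Extend $\mathsf R$ and $a=a_{\mathcal O}$ to the plane by reflections. With radial mollifiers $\eta_j$, set
$$A_j^{-1}=\mathsf R*\eta_j+|a^{-1}-a^{-1}*\eta_j|\,I\ \ge\ a^{-1}I .$$
These resistivities converge weakly to $\mathsf R$, which gives (M1).

Let $v$ have finite energy. Extend it oddly across $\Gamma_0$ and evenly across the other sides, and put $v_j=v*\eta_j$. Let $e=a|\nabla v|^2dx\,dy+R^{-1}[v]^2d\sigma$ be its energy measure. For every constant vector $q$,
$$2q\cdot\nabla v_j-q\cdot A_j^{-1}q\le(2q\cdot Dv-q\cdot\mathsf Rq)*\eta_j\le e*\eta_j .$$
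Maximizing over $q$ and integrating gives $\mathcal E_j(v_j)\le\mathcal E(v)$. Together with (M1), this proves (M2). ∎

**Proposition 2.5.** *For every $R>0$, the cost of any medium is a limit of costs of inclusions in $\mathcal D_m$ with contact resistance $R$.*

*Proof.* We make successive approximations, each changing the cost arbitrarily little.

In Steps 2–4, the approximating sets stay in a compact subset of $\Omega$ and their areas tend to $m$. We restore the area by a horizontal dilation, extended to a diffeomorphism of $\overline\Omega$ that tends to the identity in $C^1$. This changes energies and $L^2$ norms by factors tending to 1, so it preserves Mosco convergence.

**Step 1: Folding.**

Multiplying $A$ by a constant close to 1, we may assume $A_{22}\le(1-\delta)a_{\mathcal O}$ with $\delta>0$. Let $\pi_N:[0,1]\to[0,1]$ be the tent map with $N$ branches of slope $\pm N$, and let $\Pi(x,y)=(\pi_N(x),y)$. Consider the medium
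$$\Pi^{-1}(\mathcal O),\qquad\begin{pmatrix}A_{11}\circ\Pi/N^2&A_{12}\circ\Pi/\pi_N'\\ A_{12}\circ\Pi/\pi_N'&A_{22}\circ\Pi\end{pmatrix}.$$
A change of variables on each branch shows that its solution is $v\circ\Pi$. Since $\Pi$ preserves measure, the cost is unchanged. Taking $N$ large, we may therefore assume $A\le a_{\mathcal O}I$. Equivalently,
$$A^{-1}=a_{\mathcal O}^{-1}I+B,\qquad B\ge0.$$

Bounded almost everywhere convergence of $(\mathbf 1_{\mathcal O},B)$ implies Mosco convergence. So we may also assume that $\mathbf 1_{\mathcal O}$ and $B$ vanish near $\partial\Omega$, and that they are constant on each rectangle of a finite partition.

**Step 2: Replacing $B$ by interfaces of small resistance $r$.**

On a rectangle $\mathcal Q$ of the partition, write $B=\sum_ib_i\,\nu_i\otimes\nu_i$, with orthonormal $\nu_i$ and $b_i>0$. For each $i$ in turn, exchange the two materials in the strips
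$$\{\mathbf x\in\mathcal Q:\ 0<\mathbf x\cdot\nu_i-2rk/b_i<r^2\},\qquad k\in\mathbb Z .$$
Give the resulting polygonal set the contact resistance $r<R$, and let $r\to0$.

The strips have total area $O(r)$. There are two interfaces per period $2r/b_i$, and the sides of the rectangles contribute $O(r)$ to the resistivity measure. So the resistivity measures converge to $A^{-1}dx\,dy$, and (M1) holds.

For (M2), let $v$ be smooth and vanish near $\Gamma_0$, and put $q=A\nabla v$. Let $f_i=O(r)$ be a periodic function with slope $-b_i$ and a jump $+r$ at each side of each strip. On $\mathcal Q$, set
$$v_r=v+\zeta_r\sum_if_i(\mathbf x\cdot\nu_i)\,q\cdot\nu_i,\qquad\zeta_r=\min\big(1,\operatorname{dist}(\mathbf x,\partial\mathcal Q)/r\big).$$
The gradients $\nabla v_r$ are uniformly bounded. Outside a set of area $O(r)$, they equal $\nabla v-Bq+O(r)=q/a_{\mathcal O}+O(r)$. The jumps are $r\zeta_r\,q\cdot\nu_i$. Hence the energies tend to
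$$\int_\Omega\big(|q|^2/a_{\mathcal O}+Bq\cdot q\big)=\int_\Omega A\nabla v\cdot\nabla v .$$

**Step 3: Obtaining one smooth curve.**

By truncation and logarithmic cut-offs, the functions vanishing near a given finite set are form-dense. We round off the polygonal set in shrinking discs around its vertices, using arcs whose length tends to 0. The resistivity measures converge, and a function vanishing near the vertices is its own recovery sequence. We may thus assume that $\partial\mathcal O$ is smooth.

We now allow the resistance to be a smooth function $r:\partial\mathcal O\to(0,R)$. If $\partial\mathcal O$ has several components, take a shortest segment joining two distinct ones. Exchange the materials in a thin, smoothly attached channel around this segment. Let the width of the channel and the resistance of its sides tend to 0.

The resistivity measures again converge, and a function vanishing near the two ends is its own recovery sequence. This operation merges two boundary components. After finitely many repetitions, $\mathcal O$ is a smooth Jordan domain.

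**Step 4: Restoring the resistance $R$.**

Parametrize $\partial\mathcal O$ by arc length as $\gamma(\tau)$. Define a smooth function $k(\tau)>0$ by
$$\frac1{2\pi}\int_0^{2\pi}\sqrt{1+k(\tau)^2\cos^2\xi}\,d\xi=\frac R{r(\tau)} .$$
For large $N\in(2\pi/|\partial\mathcal O|)\mathbb N$, let $\mathcal O_N$ be bounded by the curve $\gamma+N^{-1}k\sin(N\tau)\,n$. Give it the resistance $R$.

Displacement along the normals gives uniformly bi-Lipschitz maps $\Theta_N$ that send $\mathcal O$ onto $\mathcal O_N$. They equal the identity outside an $O(1/N)$ neighborhood of $\partial\mathcal O$. The pulled-back line elements converge weakly-$*$ in $L^\infty$ to $(R/r)\,d\tau$.

Suppose $v_N\rightharpoonup v$ with bounded energies. Then $v_N\circ\Theta_N\rightharpoonup v$ in $H^1(\mathcal S)\times H^1(\mathcal O)$, so the jumps converge strongly in $L^2(\partial\mathcal O)$. The interface energies therefore tend to $\int[v]^2/r$. The bulk energies are lower semicontinuous away from $\partial\mathcal O$, and (M1) follows. The functions $v\circ\Theta_N^{-1}$ give (M2). ∎

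### 2.5 Proof of Theorem 2.2

**Step 1: Independence of the resistance.**

Let $J_{\rm med}$ be the infimum of the cost over all media. It does not involve $R$. Proposition 2.5 and Lemma 2.4 give
$$\inf_{\mathcal D_m}J\le J_{\rm med}\le\inf_{\mathcal U_m}J .$$
Since $\mathcal D_m\subset\mathcal U_m$, the three numbers coincide. This proves assertion 1.

**Step 2: Insulating the top.**

Let $\omega=\{(x,y)\in\Omega:y<H(x)\}$, where $H$ is smooth and $0<H<1$ on $[0,1]$. Let $|\mathcal O|=m$, and let $A$ satisfy the conditions for a medium on $\omega$. Extend $A$ by $\eta I$ on $\Omega\setminus\omega$, and let $\eta\to0$.

The energies converge in the sense of Mosco to $\int_\omega A\nabla v\cdot\nabla v$, where $v$ is only required to be in $L^2$ outside $\omega$. Indeed, (M1) is immediate. The $H^1(\Omega)$ functions vanishing on $\Gamma_0$ are form-dense and are their own recovery sequences. Consequently,
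$$J_*\le\int_0^T\!\!\int_{\mathcal S\cap\omega}v_\omega^2+T\,|\mathcal S\setminus\omega|,\tag{14}$$
where $v_\omega$ is the solution in $\omega$ with an insulated top.

The choice $\mathcal S=\omega=(0,1)\times(0,\ell)$ and $A=I$ gives $J_*\le J_0$. For $\kappa\le2$, Theorem 2.1 gives the reverse inequality.

**Step 3: Improvement for $\kappa>2$.**

Fix $0<\theta<(\kappa-2)/(\kappa-1)$ and let $\bar a=1+(\kappa-1)\theta$. Then $(1-\theta)\bar a>1$.

For small $\delta>0$, let $\omega$ have constant height $\ell+\theta\delta$. Fill $\{y<\delta\}$ with fine vertical strips of the two materials, with conductive fraction $\theta$. Fill the rest of $\omega$ with storage material, and $\Omega\setminus\omega$ with conductive material. Take $A=a_{\mathcal O}I$ in $\omega$.

As the strips become finer, the effective conductivity of the bottom layer is diagonal. Its horizontal entry is the harmonic mean of the two conductivities, and its vertical entry is the arithmetic mean $\bar a$ [2]. So the limit solution $v$ depends only on $(t,y)$.

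Introduce the variable $z$, with $dz=dy/\bar a$ in the layer and $dz=dy$ above it. Then $\rho v_t=v_{zz}$ on $(0,\ell')$, where
$$\rho=1+(\bar a-1)\mathbf 1_{\{z<\delta/\bar a\}},\qquad\ell'=\ell-\delta\,(1-\theta-1/\bar a)<\ell .$$
Let $\tilde v$ solve the same problem with $\rho=1$. Since $v_t\le0$, comparison gives $v\ge\tilde v$. Moreover,
$$\int_0^\infty v(t,z)\,dt=\int_0^{\ell'}\min(z,z')\,\rho(z')\,dz',$$
and the same formula holds for $\tilde v$ with $\rho=1$. Hence $\int_0^\infty(v-\tilde v)\,dt=O(\delta^2)$ uniformly in $z$. Also $\int_0^\infty v\,dt\le Cz$, so the layer contributes $O(\delta^2)$ to the cost.

The formula for $Q_\ell$ shows that $Q_{\ell'}\le(\ell'/\ell)\,Q_\ell$. By (14),
$$J_*\le\int_0^TQ_{\ell'}\,dt+O(\delta^2)\le\frac{\ell'}{\ell}\,J_0+O(\delta^2)<J_0$$
for small $\delta$. This completes the proof of assertion 2.

**Step 4: A competitor for an arbitrary inclusion.**

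Fix $\mathcal O\in\mathcal U_m$. We will compress it vertically and insulate the surplus material at the top. This removes heat capacity at first order and costs conductivity only at second order.

Take $\psi\in C^\infty(\overline\Omega)$ with $0<\psi\le1$. For $0<\varepsilon\le1/2$, put
$$\Psi(x,y)=\int_0^y\psi(x,y')\,dy',\qquad\Phi(x,y)=(x,\,y-\varepsilon\Psi),$$
$$\rho=\det D\Phi=1-\varepsilon\psi,\qquad\lambda=1+2\varepsilon^2\|\Psi_x\|_\infty^2 .$$
With $A_j$ from Lemma 2.4, define on $\omega=\Phi(\Omega)$
$$A_j'\circ\Phi=\frac{D\Phi\,A_j\,D\Phi^{t}}{\lambda\rho}.$$
Its vertical entry satisfies
$$(A_j')_{22}\circ\Phi\le a_{\mathcal O}\,\frac{\rho^2+\varepsilon^2\Psi_x^2}{\lambda\rho}\le a_{\mathcal O}.$$
So $A_j'$ is admissible for the inclusion $\Phi(\mathcal O)$.

The set $\Omega\setminus\omega$ has area $\varepsilon\int_\Omega\psi$. We fill it with an area $\varepsilon\int_{\mathcal O}\psi$ of conductive material and an area $\varepsilon\int_{\mathcal S}\psi$ of storage material. The total conductive area is then $m$.

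Now apply (14), pull back by $\Phi$, and let $j\to\infty$. Mosco convergence is unaffected by the weight $\rho$ in the $L^2$ norm, and the factor $\lambda$ only rescales time. We obtain
$$J_*\le\lambda\int_0^T\!\!\int_{\mathcal S}v_\varepsilon^2+\varepsilon T\int_{\mathcal S}\psi,\qquad\text{where}\quad\rho\,\partial_tv_\varepsilon+\mathcal Lv_\varepsilon=0,\quad v_\varepsilon(0)=1.\tag{15}$$

As before, $0\le v_\varepsilon\le1$ and $\partial_tv_\varepsilon\le0$. Duhamel's formula gives
$$(v-v_\varepsilon)(t)=\varepsilon\int_0^te^{-(t-\tau)\mathcal L}\big(-\psi\,\partial_tv_\varepsilon(\tau)\big)\,d\tau\ge0 .$$
In particular $\|(v-v_\varepsilon)(t)\|_{L^1}\le\varepsilon$. The spectral theorem gives $\|\partial_tv_\varepsilon(t)\|_{L^2}\le C/t$. Hence $\partial_tv_\varepsilon\rightharpoonup\partial_tv$ in $L^2((T/2,T)\times\Omega)$.

Define
$$g(\tau)=\int_\tau^Te^{-(t-\tau)\mathcal L}\big(\mathbf 1_{\mathcal S}v(t)\big)\,dt,\qquad f=-\int_{T/2}^Tg\,\partial_tv\,dt .$$
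Up to sign, $g$ is the adjoint state of [1]. Since $v^2-v_\varepsilon^2\ge v(v-v_\varepsilon)$,
$$\int_0^T\!\!\int_{\mathcal S}(v^2-v_\varepsilon^2)\ge-\varepsilon\int_{T/2}^T\!\int_\Omega\psi\,g\,\partial_tv_\varepsilon=\varepsilon\int_\Omega\psi f+o(\varepsilon).$$
Thus (15) becomes
$$J_*\le J(\mathcal O)-\varepsilon\Big(\int_\Omega\psi f-T\int_{\mathcal S}\psi\Big)+o(\varepsilon).\tag{16}$$

**Step 5: The gain is strictly positive.**

Call a set $E$ invariant if, for every $\varphi$ of finite energy, $\mathbf 1_E\varphi$ has finite energy and $\mathcal E(\mathbf 1_E\varphi,\mathbf 1_{\Omega\setminus E}\varphi)=0$. If every invariant set has zero or full measure, then $e^{-t\mathcal L}$ maps nonzero nonnegative functions to almost everywhere positive ones, for each $t>0$ [14, Chapter 2].

Let $E$ be invariant and take $\varphi=y$. The bulk part of this mixed energy vanishes, and the interface part equals $-R^{-1}\int_\Sigma[\mathbf 1_Ey]^2d\sigma$. So $\mathbf 1_Ey\in H^1(\Omega)$, which forces $|E|\in\{0,1\}$.

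Consequently $v>0$, and $g(\tau)>0$ for $\tau<T$. The operator $\mathcal L$ is injective, so $\mathcal Lv(t/2)\ge0$ is nonzero. Hence
$$-\partial_tv(t)=e^{-t\mathcal L/2}\mathcal Lv(t/2)>0 .$$
It follows that $0<f\le T$ almost everywhere.

As $\psi\to\mathbf 1_{\mathcal O}$ in $L^1$, the bracket in (16) tends to $\int_{\mathcal O}f>0$. Fix $\psi$ for which the bracket is positive, and then take $\varepsilon$ small. This gives $J_*<J(\mathcal O)$, which is assertion 3. ∎

## 3 Explicit test cases

We take $m=0.1$ and $T=0.5$, as in the optimization test of [1].

### 3.1 A moderately conductive inclusion

For $1<\kappa\le2$ and any $R>0$, Theorem 2.2 gives
$$J_*=J_0\approx0.1158\,U_M^2 .$$
This is an exact benchmark for shape optimization codes. The true cost of any admissible shape lies strictly above it, and it can be approached without changing the topology of a disc.

### 3.2 A highly conductive inclusion

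For $\kappa>2$ we have not determined $J_*$ exactly, but we obtain its order as $\kappa\to\infty$. Fill the whole square with fine vertical fins of fraction $m$. The limit cost is $U_M^2\,\ell\int_0^TQ_1(\bar at)\,dt$, where $\bar a=1+(\kappa-1)m$. Since $\int_0^\infty Q_\ell=\ell^3/6$, Theorems 2.1 and 2.2 give
$$\frac{\ell^3}{3\kappa}\Big(1-e^{-\pi^2\kappa T/(4\ell^2)}\Big)\le\frac{J_*}{U_M^2}\le\frac{\ell}{6\,(1+(\kappa-1)m)} .$$
For fixed $m$ and $T$, the optimal cost is therefore of order $1/\kappa$, whatever the contact resistance. For the value $\kappa=100$ used in [1], it lies between $0.0024\,U_M^2$ and $0.0138\,U_M^2$.
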